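# The machine gap of time-indexed and arc-time-indexed formulations is Θ(√m) for regular costs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many machines must be added in order to attain the linear programming bounds used in parallel machine scheduling. The setting is non-preemptive scheduling of $n$ jobs, all available at time zero and with nondecreasing cost functions, on $m$ identical machines. Every solution of the time-indexed relaxation can be rounded, with no increase in cost, to a schedule on $m+O(\sqrt m)$ machines, whatever the number of jobs and the horizon. This is tight for $P||\sum T_j$, even for the arc-time-indexed and set-partitioning relaxations. The tight instances have processing times of very different magnitudes. When processing times are polynomial in $m$, the worst-case number of added machines is $\Theta(\log m)$. For integer costs computable in polynomial time, we obtain a deterministic polynomial algorithm that matches the optimal $m$-machine cost on $m+O(\sqrt m)$ machines. Under the Exponential Time Hypothesis, no polynomial algorithm achieves $m+O(m^{1/3}/\log m)$.

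**Mathematics Subject Classification (2020)** 90B35 · 90C10 · 68W25

## 1 Introduction

Consider $n$ jobs, all available at time zero, that must run without interruption on $m$ identical machines. Job $j$ needs a positive integer amount of time $p_j$ and is charged $f_j(C_j)$ if it completes at time $C_j$. The total charge is to be minimized. The costs are *regular* if every $f_j$ is nondecreasing. Weighted tardiness, weighted completion time and the weighted number of late jobs are regular. Bin packing is a special case, since it asks whether jobs with a common due date can all be on time.

Exact algorithms for these problems often rely on the time-indexed formulation [7], or on the arc-time-indexed formulation of Pessoa, Uchoa, Poggi de Aragão and Rodrigues [17], Sourd [20] and Tanaka, Fujikuma and Araki [21]. The experiments in [17] show that the second formulation almost closes the weighted tardiness gap on one machine, but improves much less on the first one with several machines. They leave open what these bounds guarantee on parallel machines, and whether the larger formulation is better in the worst case.

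For weighted completion time, the integrality ratio is at most $(1+\sqrt2)/2$ [3]. For tardiness no ratio is possible, because the bound may be zero while the optimum is positive. We therefore measure the error as in bin packing. The *machine gap* of a relaxation on an instance is the least $k\ge0$ such that some schedule on $m+k$ machines costs no more than the value of the relaxation with $m$ machines.

This quantity has been studied mostly for bin packing. Karmarkar and Karp [13] bounded it by $O(\log^2 m)$, and Hoberg and Rothvoss [10] by $O(\log m)$. It was recently shown to be unbounded, and every constant additive error was shown to be NP-hard to achieve [16]. Quantitative lower bounds followed in [6,19], reaching $\Omega(\sqrt{\log m/\log\log m})$.

Less is known once jobs have their own cost functions. Independent randomized rounding [18] leads to $O(\sqrt{m\log n}+\log n)$ added machines. The quasi-polynomial schemes of [11] use faster machines. For meeting individual deadlines with a common release date, Yu and Zhang [22] gave a 2-approximation for the number of machines. Even in that case, we know of no earlier $o(m)$ bound that is independent of $n$.

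Let $\kappa\le n$ be the number of distinct values of $\lfloor\log_2p_j\rfloor$. We prove the following for regular costs.

- The machine gap of the time-indexed relaxation is $O(\min\{\sqrt m,\log(2m\kappa)\})$ (Theorem 1).
- For integer costs computable in polynomial time, the optimal $m$-machine cost can be matched with that many added machines in polynomial time (Theorem 2). In particular, deadlines can be met on $\mathrm{OPT}+O(\sqrt{\mathrm{OPT}})$ machines, where OPT is the least possible number.
- The gap can be $\Omega(\sqrt m)$ for $P||\sum T_j$. It can be $\Omega(\log m)$ with at most $3m$ jobs and processing times $O(m^2)$ (Theorem 3). Both statements also hold for the set-partitioning relaxation, and for the arc-time-indexed relaxation with the dominance rules of [17].
- With binary input and under the Exponential Time Hypothesis (ETH), no polynomial algorithm achieves $O(m^{1/3}/\log m)$ added machines (Theorem 4).

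So the three relaxations have worst-case gaps of the same order: $\Theta(\sqrt m)$ in terms of $m$, and $\Theta(\log n)$ in terms of $n$. Individual due dates raise the additive error from at most logarithmic, as in bin packing, to polynomial in $m$.

Several tools are borrowed. Rounding one binary digit at a time is due to Lovász, Spencer and Vesztergombi [14] and was applied to scheduling in [1]. Lemma 2 adapts an argument of Bohus [2], used for bin packing by Eisenbrand, Pálvölgyi and Rothvoß [8]. The recursive instances follow the pattern of [4,5], and the potential in Sect. 4.4 is in the spirit of [15]. The main new ingredients are the rounding of Sect. 3.3, whose error does not grow with the number of time scales, and the reduction of Sect. 4.2, which imposes either-or choices by means of due dates alone.

## 2 Formulations

An *option* $a=(j,s)$ starts job $j$ at the integer time $s\ge0$ and completes it within a horizon $T$. We write $s_a=s$, $p_a=p_j$, $C_a=s+p_j$ and $I_a=[s_a,C_a)$. The time-indexed relaxation is

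$$\text{Minimize}\quad\sum_{a=(j,s)}f_j(C_a)\,y_a\tag{1a}$$

$$\text{S.t.}\quad\sum_s y_{(j,s)}=1\quad(j=1,\dots,n),\tag{1b}$$

$$\sum_{a:\,t\in I_a}y_a\le m\quad(t\ge0),\qquad y\ge0.\tag{1c}$$

The sum in (1c) is the *load* at time $t$. We often use the fact that intervals covering no time more than $k$ times can be split greedily into $k$ classes of disjoint intervals. We call this *coloring* the intervals.

The *arc-time-indexed relaxation* sends $m$ units of flow along paths that describe sequences of jobs and idle periods. Each arc records two consecutive jobs (or idleness) and the time of the change, and every job receives one unit of flow. Two dominance rules delete arcs [17, Propositions 2 and 3]. For regular costs, they delete an arc only if it starts a job after idle time, or if exchanging its two jobs does not increase their total cost. We always include both rules.

The *set-partitioning relaxation* gives nonnegative weights of total $m$ to single-machine sequences of distinct jobs, covering each job exactly once.

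A solution of either relaxation induces a solution of (1) with the same cost. Hence upper bounds proved for (1) apply to both, also after cuts are added or variables are fixed.

## 3 Rounding algorithm

Logarithms are to base 2. We assume $m\le n$, since otherwise each job can start at time zero on its own machine.

**Theorem 1** *Let the costs be regular and let $y$ be a feasible solution of (1), given by its nonzero entries and their costs. A schedule that costs at most as much as $y$ and uses*

$$m+O\big(\min\{\sqrt m,\ \log(2m\kappa)\}\big)$$

*machines can be computed in deterministic polynomial time.*

### 3.1 Large and small options

Put $M=2m$. Option $a$ is *small* if $Mp_a\le C_a$, and *large* otherwise. For any real vector $y$ indexed by options, define

$$L_y(t)=\sum_{a\text{ large},\ t\in I_a}y_a,\qquad V_y(t)=\sum_{a\text{ small},\ C_a\le t}p_ay_a .$$

If $y\ge0$ has load at most $H$, then

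$$L_y(t)\le H\quad\text{and}\quad\int_0^tL_y(\tau)\,d\tau+V_y(t)\le Ht\qquad(t\ge0).\tag{2}$$

For integral vectors, this weaker condition is almost enough to build a schedule.

**Lemma 1** *Suppose that $y$ selects one option per job and satisfies (2). Then a schedule on $m'=\lceil H(1+1/m)\rceil$ machines, in which no job completes later than its selected option, can be found in polynomial time.*

*Proof* Regard $C_a$ as the deadline of the job with selected option $a$. A set of jobs is *admissible* if, for every $t$, its total work due by $t$ is at most $t$. An admissible set meets its deadlines on one machine when sequenced in deadline order.

Color the large options with $m'$ colors, one per machine. This gives admissible sets. Then take the remaining jobs in deadline order, and add each one to any machine whose set stays admissible.

Suppose that a job of length $p$ and deadline $C$ fits nowhere. For machine $i$, let $S_i$ be the work added so far, and let $B_i$ be the total length of its large options inside $[0,C)$. There is a time $t_i\ge C$ at which admissibility would fail. The large options of machine $i$ due by $t_i$ are disjoint, so their total length is at most $B_i+t_i-C$. Hence

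$$S_i+B_i>C-p\ge C(1-1/M).$$

All work added so far is due by $C$. Summing over the machines gives

$$V_y(C)+\int_0^CL_y>m'C\Big(1-\frac1{2m}\Big)\ge HC,$$

which contradicts (2). □

### 3.2 Two rounding steps

A *pair* $i$ consists of two options $a_i,b_i$ of the same job, with $s_{a_i}<s_{b_i}$. Let $p_i$ be their length. Let $\ell_i(t)$ and $v_i(t)$ be the values of $L$ and $V$ on the vector with entry $+1$ at $a_i$ and $-1$ at $b_i$.

The pair is *main* if $a_i$ is large. Otherwise both of its options are small. For a main pair:

- $(\ell_i,v_i)$ vanishes for $t<0$ and is a right-continuous step function with at most four breakpoints;
- $|\ell_i(t)|\le1$;
- $v_i(t)=-p_i$ if $b_i$ is small and $C_{b_i}\le t$, and $v_i(t)=0$ otherwise.

An entry of a vector in $[-1,1]^N$ is *fractional* if it is not $\pm1$.

**Lemma 2** *Given $N$ main pairs and an integer $\rho\ge0$, one can compute in polynomial time a vector $z\in[-1,1]^N$ with at most $N2^{-\rho}$ fractional entries such that, for all $t$,*

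$$\Big|\sum_iz_i\ell_i(t)\Big|\le60\rho,\qquad\Big|\sum_iz_iv_i(t)\Big|\le60\rho\,\max_i|v_i(t)|.$$

*Proof* Start from $z=0$ and perform $\rho$ rounds, stopping if no fractional entry is left. Suppose a round begins with $f$ fractional entries. List the at most $4f$ breakpoints of these pairs in nondecreasing order, with repetitions, and mark every sixteenth one.

Keep the other entries fixed, and require both sums to keep their current values at the marked times. These are at most $f/2$ equations. Move to a vertex of their intersection with the cube. It has at most $f/2$ fractional entries.

Given $t$, let $\tau$ be the last marked time not after $t$, or $-1$ if there is none. Neither sum changes at $\tau$, and at most 15 listed breakpoints lie in $(\tau,t]$. So the change at $t$ comes from at most 15 pairs. For each of them, $z_i$ changes by at most 2, $|\ell_i(t)-\ell_i(\tau)|\le2$, and $|v_i(t)-v_i(\tau)|\le|v_i(t)|$. Adding over the rounds proves both bounds. □

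**Lemma 3** *Given intervals $J_1,\dots,J_N$ and $z\in[-1,1]^N$, one can compute in polynomial time $\sigma\in\{-1,1\}^N$ that agrees with the non-fractional entries of $z$ and satisfies $|\sum_{i:\,t\in J_i}(\sigma_i-z_i)|\le2$ for all $t$.*

*Proof* Put $x=(z+\mathbf 1)/2$. The incidence matrix $A$ of points and intervals is totally unimodular. Thus the nonempty polytope defined by $\lfloor x\rfloor\le x'\le\lceil x\rceil$ and $\lfloor Ax\rfloor\le Ax'\le\lceil Ax\rceil$ has an integral vertex $x'$. Take $\sigma=2x'-\mathbf 1$. □

### 3.3 Choosing one option from each pair

Applying Lemma 2 to all pairs gives an error that grows with their number. Applying it separately to each scale of processing times does not help, because the errors of many long jobs can meet at the same early time. We let Lemma 3 handle the earliest-starting pairs of all scales together. A scale then causes an additional early error only where it already carries a large load.

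**Lemma 4** *Let $\mu\ge M$, and let $\chi$ be the incidence vector of the union of some disjoint pairs. Suppose that $L_\chi(t)\le\mu$ and $V_\chi(t)\le\mu t$ for all $t\ge0$. Then, in time polynomial in $\mu$ and the input size, one can compute signs $\sigma_i\in\{-1,1\}$ such that, for all $t\ge0$,*

$$\Big|\sum_i\sigma_i\ell_i(t)\Big|\le cg,\qquad\Big|\sum_i\sigma_iv_i(t)\Big|\le cgt .$$

*Here $c$ is an absolute constant and $g=\min\{\sqrt\mu,\ \log(\kappa\mu)+\sqrt{\mu/M}\}$.*

*Proof* We sign the non-main pairs first. We then give two ways of signing the main pairs, one for each term of the minimum.

*Pairs of small options.* Here $\ell_i=0$, and $v_i$ is $p_i$ times the indicator of $[C_{a_i},C_{b_i})$. Put $\eta=1/\lceil\sqrt{M\mu}\rceil$. Group the pairs into classes $q\le p_i<(1+\eta)q$, where $q$ runs over the powers of $1+\eta$. Apply Lemma 3 with $z=0$ to the intervals of each class.

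A class contributes at time $t$ only if $q\le t/M$. If its lengths were all equal to $q$, it would contribute at most $2q$ in absolute value. Restoring the true lengths changes the total over all classes by at most $\eta V_\chi(t)$. The error is therefore at most

$$2(1+1/\eta)\,t/M+\eta\mu t=O\big(\sqrt{\mu/M}\big)\,t .$$

*Main pairs, logarithmic bound.* If $2^e\le p_i<2^{e+1}$, the large option $a_i$ lies in $[0,2^{e+1}M)$. Integrating $L_\chi\le\mu$ shows that there are at most $2M\mu$ such pairs. So there are at most $2\kappa\mu^2$ main pairs. Lemma 2 with $\rho=O(\log(\kappa\mu))$ leaves no fractional entry. Since $|v_i(t)|\le t$, the required bounds follow.

*Main pairs, square-root bound.* For $w\ge0$, *scale* $w$ consists of the main pairs with $M^w\le p_i<M^{w+1}$. For a pair of this scale, put

$$J_i=[\,s_{a_i},\ \min\{s_{b_i},M^w\}),$$

which may be empty. No option of the pair ends before $M^w$, and a small one does not start before $M^w$. A large one ends before $M^{w+2}$. Therefore

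$$\ell_i(t)=\mathbf 1[t\in J_i]\ \ \text{for }t<M^w,\qquad\ell_i(t)=0\ \ \text{for }t\ge M^{w+2}.\tag{3}$$

Integrating $L_\chi\le\mu$ over $[0,M^{w+2})$ shows that a scale has at most $\mu M^2\le\mu^3$ pairs.

Put $h=\lceil\sqrt\mu\rceil$ and rank the pairs of each scale by nondecreasing $s_{a_i}$. Block 0 of the scale holds its first $h$ pairs. Block $r\ge1$ holds the ranks in $(2^{r-1}h,\,2^rh]$. Each scale has $O(\log\mu)$ blocks.

Apply Lemma 2 to each block $r$ with $\rho=2r$, and let $z$ collect the results. Block $r$ keeps at most $h2^{-r}$ fractional entries, so a scale keeps at most $2h$. Finally, apply Lemma 3 once, to $z$ and the intervals $J_i$ of all scales. Let $\sigma$ be the result.

For any single scale and any $t$,

$$\Big|\sum_{i\text{ in the scale}}\sigma_i\ell_i(t)\Big|\le\sum_r120r+4h=O(\log^2\mu+h)=O(\sqrt\mu).\tag{4}$$

In the same way, scale $w$ contributes $O(\sqrt\mu)\max_i|v_i(t)|$ to $\sum_i\sigma_iv_i(t)$. This maximum is below $M^{w+1}$, and it is zero unless $M^{w+1}\le t$. The resulting geometric series gives $O(\sqrt\mu)\,t$ over all scales.

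It remains to add the contributions to $\sum_i\sigma_i\ell_i(t)$. By (3), scales with $M^{w+2}\le t$ contribute nothing. At most two scales satisfy $M^w\le t<M^{w+2}$, and (4) applies to them.

Call the scales with $t<M^w$ *long*. Only their intervals $J_i$ can contain $t$. By (3) and Lemma 3, their total contribution is within 2 of

$$\sum_{i\text{ in long scales}}z_i\ell_i(t).\tag{5}$$

For a long scale $w$, let $n_w$ count its pairs with $s_{a_i}\le t$. Each of these large options $a_i$ contains $t$, so $\sum_wn_w\le\mu$.

Block 0 contributes nothing to (5), since $\rho=0$ for it. Block $r\ge1$ contributes only if one of its pairs has $s_{a_i}\le t$, which requires $2^{r-1}h<n_w$. Using $r\le2^{r-1}$, the absolute contribution of scale $w$ is at most

$$\sum_{r\ge1:\ 2^{r-1}h<n_w}120r\ \le\ 240\,n_w/h .$$

Hence (5) is at most $240\mu/h\le240\sqrt\mu$ in absolute value. □

### 3.4 The complete algorithm

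**Algorithm 1** Rounding with added machines

Input: a feasible solution $y$ of (1) with $N$ nonzero entries.

- Choose the least $K$ with $2^K\ge N$. Round every entry down to a multiple of $2^{-K}$, and give the mass lost by each job to its cheapest option in the support of $y$. Call the result $y^K$.
- For $k=K,\dots,1$:
  - within each job, pair the options $a$ for which $2^ky^k_a$ is odd;
  - compute signs by Lemma 4, and let $\sigma$ have entries $\sigma_i$ at $a_i$, $-\sigma_i$ at $b_i$, and zero elsewhere;
  - let $y^{k-1}$ be the cheaper of $y^k+2^{-k}\sigma$ and $y^k-2^{-k}\sigma$.
- Apply Lemma 1 to $y^0$.

*Proof of Theorem 1* The first step moves a total mass of at most 1 and does not increase the cost. Thus $y^K$ satisfies (2) with $H=m+1$.

In iteration $k$, the integers $2^ky^k_a$ of a job add up to $2^k$, so an even number of them are odd. The new vector is nonnegative, satisfies (1b), has entries that are multiples of $2^{-(k-1)}$, and costs no more than $y^k$. In particular, $y^0$ selects one option per job.

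Let $u_k$ be the least number that is at least $M$ and bounds $L_{y^k}(t)$ and $V_{y^k}(t)/t$ for all $t$. Then $u_K=M$. Since $\chi\le2^ky^k$, Lemma 4 applies with $\mu=2^ku_k$. It gives

$$u_{k-1}\le u_k+c\,2^{-k/2}\sqrt{u_k}\le\big(\sqrt{u_k}+c\,2^{-k/2}/2\big)^2 .$$

Hence $\sqrt{u_k}\le\sqrt M+2c$, so $u_k=O(m)$ for every $k$. From $y^K$ to $y^0$, the total change in $L(t)$ and in $V(t)/t$ is then at most

$$E=\sum_{k\ge1}2^{-k}\,O\Big(\min\big\{\sqrt{2^km},\ \log(2^km\kappa)+2^{k/2}\big\}\Big)=O\big(\min\{\sqrt m,\log(2m\kappa)\}\big).$$

So $y^0$ satisfies (2) with $H=m+1+2E$. Lemma 1 gives a schedule on $m+O(E+1)$ machines. No job completes later than its option, so by regularity the schedule costs no more than $y^0$. All values of $\mu$ are $O(Nm)$, which makes the running time polynomial. □

Regularity is needed for a bound in terms of $m$ alone, as an example in the style of [4] shows. Take a $q$-ary tree of nested intervals of depth $q$. Give each internal node a job that is free exactly when it fills one of the $q$ children. Spreading each job evenly gives load 1, but every schedule of cost zero needs $q$ machines.

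For arbitrary costs, a bound in terms of $n$ remains. Declare all options large. Iteration $k$ has at most $n2^k$ pairs, so Lemma 2 signs them all with error $O(\log n+k)$. Coloring $y^0$ then uses $m+O(\log 2n)$ machines.

### 3.5 Solving the relaxation

Formulation (1) has pseudo-polynomial size. One more machine removes this obstacle, by approximate pricing as in [13].

**Theorem 2** *Let the $f_j$ be nondecreasing, nonnegative, integer-valued and computable in polynomial time. A deterministic polynomial algorithm finds a schedule on $m+O(\min\{\sqrt m,\log(2m\kappa)\})$ machines whose cost is at most the optimal cost $Z^*$ on $m$ machines.*

*Proof* A *column* is a sequence of at most $n$ jobs, possibly with repetitions, run from time zero without idle time. The master problem minimizes the cost of a nonnegative combination of columns that has total weight at most $m$ and covers every job at least once. Its value is at most $Z^*$.

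Given prices $\pi\ge0$, an occurrence of $j$ that completes at $C$ has profit $\pi_j-f_j(C)$. Let $\Phi(\pi)\ge0$ be the largest total profit of a column. The dual problem maximizes $\sum_j\pi_j-m\theta$ subject to $\theta\ge\Phi(\pi)$ and $\pi\ge0$.

A column with profit at least $\frac m{m+1}\Phi(\pi)$ can be found in polynomial time. Let $G=\max_j(\pi_j-f_j(p_j))$. If $G\le0$, take the empty column. Otherwise $G\le\Phi(\pi)$, and each occurrence has profit at most $G$. By regularity, occurrences with negative profit can be deleted.

Round the profit of each occurrence down to a multiple of $\delta=G/(n(m+1))$. For each number of jobs and each level $i\le n^2(m+1)$, dynamic programming finds an earliest-finishing sequence with rounded profit at least $i\delta$. This is valid because an earlier prefix never lowers later profits. The loss is at most $n\delta\le\Phi(\pi)/(m+1)$.

For an integer $z$, run the ellipsoid method [9] on the system

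$$\pi,\theta\ge0,\qquad\sum_j\pi_j-(m+1)\theta\ge z,\qquad\theta\ge\text{the profit of every column},$$

and separate the last constraints with the approximate routine. There are two outcomes.

(i) A point is accepted. Then $(\pi,\frac{m+1}m\theta)$ is dual feasible, so $Z^*\ge z$.

(ii) Polynomially many generated columns make the system infeasible. By duality, the master restricted to these columns, with $m+1$ machines, has value less than $z$.

We have $0\le Z^*\le\sum_jf_j(\sum_ip_i)$. Binary search therefore finds an integer $z\le Z^*$ for which outcome (ii) occurs at $z+1$.

Turn that master solution into weights on options, and scale down the weights of any job covered more than once. This solves (1) with $m+1$ machines at cost less than $z+1$. Theorem 1 gives a schedule of integer cost less than $z+1$, hence at most $Z^*$. □

## 4 Worst-case instances

All instances in this section belong to $P||\sum T_j$, and their horizon is the largest due date. We describe job $j$ by $p_j$ and its *latest start* $d_j-p_j$. A schedule is *on time* if no job is late.

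**Theorem 3** *In each of the following cases there is an $m$-machine instance on which the time-indexed, arc-time-indexed and set-partitioning relaxations all have value zero.*

*(a) For integers $k\ge0$ and $m\ge6(k+2)^2$, the instance has no on-time schedule on $m+k$ machines.*

*(b) For $m\ge1$ and $D=\lfloor\log(m+1)\rfloor$, the instance has at most $3m$ jobs, all processing times lie in $[4^D,5\cdot4^D]$, and every on-time schedule uses at least $m+D/8-1/2$ machines.*

### 4.1 A certificate for a zero bound

**Lemma 5** *Give each job $j$ two intervals $[s,s+p_j)$, possibly equal, with $s$ a nonnegative integer. Suppose that each of them contains the latest start of $j$ and has $s<p_j$. If no time lies in more than $2m$ of these intervals, then all three relaxations have value zero.*

*Proof* Color the intervals with $2m$ colors. The two intervals of a job meet, so each color gives a sequence of distinct jobs. It is on time, and remains so when its idle time is removed. Weight $1/2$ on each sequence solves the set-partitioning relaxation, and hence (1), at cost zero.

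These sequences start no job after idle time. Suppose $j$ follows $i$ in one of them, with intervals starting at $s_j$ and $s_i$. Then

$$p_j>s_j\ge s_i+p_i>d_i-p_i .$$

Exchanging the two jobs would make $i$ late, so the dominance rules keep their arc. □

### 4.2 Choice systems

A *choice system* has positions $1,\dots,X$ with capacities $c(x)\ge0$, and a set of items. Item $i$ has an interval of positions $A_i=\{\alpha_i,\dots,\beta_i\}$ and a *fallback* position $\gamma_i>\beta_i$.

A *choice* either accepts $i$, which then covers $A_i$, or rejects it, in which case it covers $\gamma_i$. The *excess* at $x$ is the number of items covering $x$ minus $c(x)$. In the *half choice*, each item covers $A_i$ and $\gamma_i$ with weight $1/2$. The *width* of the system is

$$\max_x\big(c(x)+|\{i:\alpha_i\le x\le\gamma_i\}|\big).$$

**Lemma 6** *From a choice system of width at most $m$, one can build an $m$-machine instance, in time polynomial in $m$, $X$ and the number of items, with the following properties.*

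*(i) If some choice has no positive excess, there is an on-time schedule on $m$ machines.*

*(ii) If the half choice has no positive excess, all three relaxations have value zero.*

*(iii) An on-time schedule on $m+k$ machines gives a choice that covers each $x$ at most $\lceil c(x)\rceil+k$ times.*

*Proof* Put $t_x=5^x$ and $b(x)=|\{i:\beta_i<x<\gamma_i\}|$. Create two kinds of jobs.

- An item with parameters $\alpha,\beta,\gamma$ gives a job with length $p=t_\gamma-t_\alpha$ and latest start $3t_\beta$.
- Position $x$ gives $m-b(x)-\lceil c(x)\rceil$ *fillers*, with length $t_x+1$ and latest start $t_x$. This number is nonnegative by the bound on the width.

Note that $p\ge\frac45t_\gamma$. Hence $p>3t_\beta$, and $p>t_x$ for every $x<\gamma$.

Consider an on-time schedule. Every filler of $x$ is running at $t_x$. Accept an item if its job starts by $t_\alpha$. Such a job is running at $t_x$ for all $\alpha\le x<\gamma$. The job of a rejected item starts in $(t_\alpha,3t_\beta]$ and ends after $t_\gamma$, so it is running at $t_x$ for all $\beta<x\le\gamma$. Thus the jobs running at $t_x$ include the fillers of $x$, the $b(x)$ items counted above, and the items covering $x$. This proves (iii).

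For the other two claims, start the fillers of $x$ at $t_x$. Start the job of an item at $t_\alpha$ if it is accepted, and at $3t_\beta$ if it is rejected. It then ends at $t_\gamma$ in the first case, and before $2t_\gamma$ in the second.

The jobs running at $t_x$ are now exactly those listed above, so there are at most $m$ of them. At time $3t_x$ no filler is running, and every running item has $\alpha\le x<\gamma$, so again there are at most $m$. The load can increase only at these two kinds of times. Coloring proves (i).

For (ii), give each item both of its intervals, and each filler two copies of its interval. The same count bounds the load by $2m$. Each interval contains the latest start of its job and is longer than its own start time, so Lemma 5 applies. □

A *gadget* $\Gamma$ is a choice system in which some positions are called *cells*. Every $A_i$ consists of cells, and no fallback is a cell. The gadget is *$(\Delta,\eta)$-forcing*, for $\eta>0$, if every choice with excess at most $\Delta$ at all non-cells has excess at least $\eta$ at some cell.

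Let $\Gamma^0$ be a single position of capacity zero, with no items. To obtain $\Gamma^D$, replace each cell $x$ of $\Gamma$ by a copy of $\Gamma^{D-1}$ whose capacities are all raised by $c(x)$. An item of the outer gadget now has as its interval all positions that replace its cells.

**Lemma 7** *Let $\Gamma$ have $q$ positions and width $W$.*

*(i) $\Gamma^D$ has at most $q^D$ positions and width at most $DW$.*

*(ii) If a choice, or the half choice, has no positive excess in $\Gamma$, then using it in every copy gives no positive excess in $\Gamma^D$.*

*(iii) If $\Gamma$ is $(\Delta,\eta)$-forcing and $D\eta>\Delta$, every choice in $\Gamma^D$ has excess greater than $\Delta$ somewhere.*

*Proof* At a position inside cell $x$, the excess is the outer excess at $x$ plus the excess within the inner copy. The quantity defining the width splits in the same way. Non-cells of the outer gadget involve only outer items. Induction gives (i) and (ii).

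For (iii), we show by induction on $D$ that a choice with excess at most $\Delta$ everywhere has excess at least $D\eta$ somewhere. This is clear for $D=0$. For $D\ge1$, the forcing property gives a cell with outer excess at least $\eta$. The copy in that cell has inner excess at most $\Delta$ everywhere, and hence at least $(D-1)\eta$ somewhere. □

### 4.3 A gap of order √m

*Proof of Theorem 3(a)* Let $\Gamma$ have $2k+4$ cells of capacity $1/2$, followed by one non-cell of capacity $k+2$. Each cell has one item, whose interval is that cell and whose fallback is the last position. The width is $3k+6$, and the half choice has excess zero.

If the excess at the last position is at most $k+1$, then at most $2k+3$ items are rejected. Some item is accepted, and its cell has excess $1/2$. So $\Gamma$ is $(k+1,1/2)$-forcing.

Take $D=2k+3$. Then $\Gamma^D$ has width at most $(2k+3)(3k+6)\le m$, and we apply Lemma 6 to it. The three relaxations have value zero. An on-time schedule on $m+k$ machines would give a choice with excess at most $k+1$ everywhere, contrary to Lemma 7(iii). □

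These instances use exponentially many scales. By Theorem 1 this cannot be avoided: a gap of $\Omega(\sqrt m)$ requires $\kappa=2^{\Omega(\sqrt m)}$.

### 4.4 Processing times of similar size

*Proof of Theorem 3(b)* Put $R=4^D$ and $m_0=2^D-1$. Build a binary tree of intervals with root $[R,2R)$. A node $[x,x+4\delta)$ with $\delta\ge1$ has the children $[x+\delta,x+2\delta)$ and $[x+2\delta,x+3\delta)$. The leaves have length 1 and depth $D$.

Each of the $m_0$ internal nodes gives a *tree job* of length $2R+2\delta$ and latest start $x+2\delta$. Let $\Lambda(t)$ be the load obtained by starting half of each tree job at $x$ and half at $x+2\delta$. It rises from 0 to $m_0$ during $[R,2R)$ and falls back to 0 during $(3R,4R]$. Put $\varphi(t)=m_0-\lceil\Lambda(t)\rceil$ and add the following fillers:

- for each integer $t\in[R,2R)$, $\varphi(t-1)-\varphi(t)$ jobs of length $t$ and latest start 0;
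- for each integer $t\in(3R,4R]$, $\varphi(t)-\varphi(t-1)$ jobs of length $5R$ and latest start $t$;
- $m-m_0$ jobs of length $5R$ and latest start 0.

There are $m+2m_0\le3m$ jobs. With the fillers at their latest starts, the total load never exceeds $m$. Lemma 5 then shows that the three relaxations have value zero.

Now take an on-time schedule on $m+k$ machines. At each integer time $t\in[R,4R)$, at least $m-\lceil\Lambda(t)\rceil$ fillers are running. So at most $\Lambda(t)+k+1/2$ tree jobs are running.

For an integer $a\in[R,2R)$, give a tree job a *score* of 3 if it runs at time $a$, plus 1 if it runs at time $a+2R$. The total score exceeds its fractional value $3\Lambda(a)+\Lambda(a+2R)$ by at most $4k+2$.

A tree job starting at $s\le x+2\delta$ scores 1 if $a<s$, scores 4 if $s\le a<s+2\delta$, and scores 3 otherwise. Its fractional score is therefore:

| Position of $a$ | $a<x$ | $x\le a<x+2\delta$ | $x+2\delta\le a<x+4\delta$ | $a\ge x+4\delta$ |
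|---|---|---|---|---|
| Fractional score | $1$ | $5/2$ | $7/2$ | $3$ |

If $a$ is outside the job's node, the actual score is at least the fractional one. If $s\le x+\delta$, the actual score is at least 3 throughout the left child. If $s>x+\delta$, it equals 4 throughout the right child. In both cases there is a child on which the job gains at least $1/2$.

Descend from the root, always into such a child, and let $[a,a+1)$ be the leaf reached. Its $D$ ancestors gain at least $D/2$ in total, and no other job loses. Hence $D/2\le4k+2$. □

### 4.5 A limit for polynomial algorithms

Under ETH, Vertex Cover cannot be solved in time $2^{o(N)}$, where $N$ is the number of vertices plus edges. This follows from the sparsification lemma [12] and the usual linear-size reduction from 3-SAT.

**Theorem 4** *Assume ETH and let $c$ be any constant. No polynomial algorithm can distinguish instances of $P||\sum T_j$, written in binary, that have an on-time schedule on $m\ge2$ machines from instances that have none on $m+\lfloor c\,m^{1/3}/\log m\rfloor$ machines.*

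*Proof* Take a graph $(U,F)$ without isolated vertices, an integer $h\le|U|$, and $N=|U|+|F|$. Put $\Delta=\lceil N/\log^2N\rceil$ and $Q=\Delta+1$.

The gadget $\Gamma$ has $Q$ consecutive sections, followed by a last non-cell of capacity $Qh$. Each section contains, in this order:

- for each vertex $u$, a run of $Q\deg(u)$ cells of capacity 1;
- for each edge, one non-cell of capacity $Q$.

Each run has a *vertex item*, whose interval is the whole run and whose fallback is the last position of $\Gamma$. In the run of $u$, every edge incident with $u$ is given $Q$ cells of its own. Each of these cells has an *edge item*, whose interval is that cell and whose fallback is the non-cell of that edge in the same section.

A position lies in the span of at most $Q|U|$ vertex items, and of edge items from only one section. So the width is $O(QN)$. There are $O(Q^2N)$ positions and items.

Suppose the graph has a vertex cover of size at most $h$. In the runs of its vertices, reject the vertex item and accept the edge items. In the other runs, do the opposite. Every cell is covered once, every edge position at most $Q$ times, and the last position at most $Qh$ times. There is no positive excess.

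Suppose instead that there is no such cover. We claim that $\Gamma$ is $(\Delta,1)$-forcing. If not, some choice has excess at most $\Delta$ at all non-cells and covers no cell twice. It rejects at most $Qh+\Delta<Q(h+1)$ vertex items, so some section has at most $h$ rejected vertex items.

In that section, each edge has $2Q$ items, of which at most $Q+\Delta=2Q-1$ are rejected. One of them is accepted, and this forces the vertex item of its run to be rejected. The rejected vertex items thus form a cover of size at most $h$, a contradiction.

Apply Lemma 6 to $\Gamma^Q$, with $m=\Theta(Q^2N)$ at least its width. All capacities are integers. By Lemmas 6 and 7, the first case gives an on-time schedule on $m$ machines, and the second gives none on $m+\Delta$ machines.

The construction takes time $(QN)^{O(Q)}=2^{O(N/\log N)}$. Moreover, $m=\Theta(N^3/\log^4N)$, so

$$m^{1/3}/\log m=\Theta\big(N/\log^{7/3}N\big)=o(\Delta).$$

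The supposed algorithm would therefore solve Vertex Cover in time $2^{o(N)}$. □

## 5 Conclusions

For regular costs without release dates, the time-indexed bound is always attained after adding $O(\sqrt m)$ machines. When the processing times are polynomial in $m$, adding $O(\log m)$ machines is enough. Both orders are tight, and neither the arc-time-indexed variables with their dominance rules nor the restriction to sequences of distinct jobs improves them. The constants were not optimized, and the results do not predict the gaps observed with two or four machines.

Two questions remain. Theorem 3 does not cover the Extended Capacity Cuts used in [17], and we do not know whether they reduce the order of the gap. Also, under ETH, Theorems 2 and 4 place the best exponent achievable in polynomial time between $1/3$ and $1/2$. By Theorem 3, an exponent below $1/2$ would have to be certified by a bound stronger than the three studied here.
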